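# The Critical Temperature of Loss-Based Neighbor Mixing in Decentralized Swarm Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—Edge devices with heterogeneous data can weight their neighbors' models by a softmax of their own losses, as in the CD-DSL method of Yao et al. However, the consensus guarantee for this method assumes that the learned weights keep a spectral gap. This paper studies when consensus survives without that assumption. We consider $K$ devices with a common initial model, a constant learning rate $\alpha$, gradients bounded by $\phi$, and a softmax temperature $\tau$. We bound the critical value of the load $\alpha\phi^2/\tau$ at which worst-case losses make the disagreement unbounded. On every undirected bounded-degree expander, the critical load is $\Theta(\log\log K/\log K)$, even though the spectral gap is constant. On every undirected bounded-degree network, it is $\mathcal O((\log\log K)^2/\log K)$, so no such topology supports fixed hyperparameters at all sizes. The hard instances use only two scalar linear losses, and their disagreement grows linearly in time. The matching consensus guarantee needs neither convexity nor an assumption on the learned weights.

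**Index Terms**—Decentralized learning, heterogeneous data, Gibbs mixing, consensus, expander graphs, lower bounds.

## I. Introduction

Decentralized learning lets edge devices train a common model by exchanging parameters with their neighbors. When the mixing weights are prescribed, their spectral gap controls the disagreement among devices [2], [3]. With fixed weights and bounded gradients, this disagreement stays bounded at every learning rate. Sparse expanders are therefore attractive topologies, since they offer a constant gap at a constant cost per device.

Consensus-based decentralized distributed swarm learning (CD-DSL) [1] lets each device choose its own weights. A device evaluates its neighbors' models on local data and applies a softmax at temperature $\tau$. Theorem 2 of [1] bounds the consensus error in terms of $\lambda=\sup_t|\lambda_2(\mathbf P_t)|$, where $\mathbf P_t$ is the learned mixing matrix, and assumes $\lambda<1$. However, $\mathbf P_t$ depends on the very disagreement that the theorem bounds. Devices with different data discount each other's models, which lets those models move further apart. It is therefore unclear how far the theorem can be strengthened to a guarantee that can be checked before training.

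Earlier work does not settle this question. Du and Wai [4] analyze data-dependent weights, but they secure a gap by blending with a fixed matrix. Gibbs weights are the basis of consensus-based optimization [5]. The closest work on their separating effect is FedCBO [6], which uses private losses to split users into groups in an all-to-all, mean-field model. It gives no threshold for sparse networks. Expanders are known to keep their gap under static reversible reweightings in which adjacent weights differ by a factor close to one [7]. This might suggest that a small constant value of $\alpha\phi^2/\tau$ is safe on expanders.

This paper shows that no constant is safe, and finds the correct order. For bounded gradients, a common initialization and a constant learning rate, our contributions are as follows.

1. We construct a hard instance on every undirected network. At bounded degree, two linear losses destroy consensus at a load $\alpha\phi^2/\tau=\mathcal O((\log\log K)^2/\log K)$. On bounded-degree expanders, a load of $\mathcal O(\log\log K/\log K)$ suffices.

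2. We prove a consensus bound that assumes nothing about the learned weights. On an undirected network with gap $\gamma$, it holds up to a load of order $\gamma\log\log K/\log K$. A version in terms of the mixing time covers directed networks.

3. These bounds determine the critical load up to constants on all bounded-degree expanders, as well as on rings, two-dimensional tori and complete graphs.

Our construction builds on the entropy method for random walks [8] in its Green function form [9]. Related ideas show that sparse expanders have negative curvature [10] and that heat kernels do not expand uniformly [11]. Our martingale estimate is in the spirit of smallness conditions for quadratic backward stochastic equations [12]. We also use the Cole–Hopf substitution, which relates Boltzmann averaging to the log-mean-exp operator studied in [13].

*Notations:* Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $\mathbf 1_C$ is the indicator vector of a set $C$. The inner product and norm of $L^2(\pi)$ are $\langle\cdot,\cdot\rangle_\pi$ and $\|\cdot\|_\pi$. KL denotes relative entropy and TV denotes total variation distance.

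## II. CD-DSL and Its Critical Load

This section states the recursion, defines the critical load, and introduces the hard instances.

### A. Problem Formulation

Consider a strongly connected network $\mathcal G$ with $K\ge3$ devices. Let $\mathcal N_i$ consist of $i$ and the devices whose models $i$ receives. Put $d_i=|\mathcal N_i|$ and $d=\max_i d_i$. Device $i$ holds a differentiable loss $f_i$ and updates

$$\mathbf w_{i,t+1}=\sum_{j\in\mathcal N_i}p^t_{j,i}\mathbf w_{j,t}-\alpha\nabla f_i(\mathbf w_{i,t})+\boldsymbol\xi_{i,t},\qquad p^t_{j,i}=\frac{e^{-f_i(\mathbf w_{j,t})/\tau}}{\sum_{k\in\mathcal N_i}e^{-f_i(\mathbf w_{k,t})/\tau}}.\tag{1}$$

This is the recursion analyzed in [1, Sec. III], with the weights [1, Eq. (12)] refreshed at every step. The push-sum scalars of [1] remain equal to one, because $\sum_jp^t_{j,i}=1$. As in [1], the swarm terms $\boldsymbol\xi_{i,t}$ are treated as bounded perturbations.

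**Assumption 1.** All devices start from the same model. Moreover, $\|\nabla f_i\|\le\phi$ everywhere and $\|\boldsymbol\xi_{i,t}\|\le\beta$.

We measure disagreement by $D_t=\max_{i,j}\|\mathbf w_{i,t}-\mathbf w_{j,t}\|$. The root-mean-square consensus error $e_t$ of [1] satisfies $D_t/\sqrt{2K}\le e_t\le D_t$.

Let $Q_{ij}=1/d_i$ for $j\in\mathcal N_i$ and $Q_{ij}=0$ otherwise, and let $\pi$ be the stationary law of $Q$. Define the gap $\gamma\in(0,1]$ by letting $1-\gamma$ be the norm of $Q-\mathbf 1\pi^\top$ on $L^2(\pi)$. We write $(X_t)$ for the random walk with kernel $Q$, and $H_C=\min\{t\ge0:X_t\in C\}$.

On an undirected network, $d\ge3$, $Q$ is reversible, and $\pi_i\propto d_i$. The standard bound $|(Q^t)_{ij}/\pi_j-1|\le(1-\gamma)^t/\min_k\pi_k$ [14, Ch. 12], together with $\min_k\pi_k\ge2/K^2$, gives

$$\tfrac12\pi_j\le (Q^t)_{ij}\le2\pi_j\qquad\text{for }t\ge t_*\triangleq\lceil2\log K/\gamma\rceil.\tag{2}$$

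### B. Critical Load

Define the *load* and its perturbed versions by

$$\kappa\triangleq\alpha\phi^2/\tau,\qquad\kappa_\pm\triangleq\phi(\alpha\phi\pm\beta)/\tau.$$

Rescaling models by $\phi/\tau$ and losses by $1/\tau$ turns (1) into the same recursion with $\phi=\tau=1$ and $\alpha\pm\beta=\kappa_\pm$. All proofs use these units.

The *critical load* $\kappa_c(\mathcal G)$ is the infimum of the loads at which, with $\beta=0$, some losses satisfying Assumption 1 give $\sup_tD_t=\infty$. The corresponding critical temperature is $\alpha\phi^2/\kappa_c(\mathcal G)$.

### C. Two-Group Instances

For a set $S$ of devices, the *two-group instance* has scalar models, $w_{i,0}=0$, and

$$f_i(w)=-\phi w\quad(i\in S),\qquad f_i(w)=\phi w\quad(i\notin S).$$

Section IV replaces these losses by nonnegative ones that have minimizers. The following lemma reduces the nonlinear dynamics to random walk estimates.

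**Lemma 1** (Comparison). *In a two-group instance, suppose $\eta\triangleq\kappa_->0$, and put $y_{i,t}=\exp(w_{i,t}+\eta t)$ in rescaled units. Then*

$$y_{i,t}\ge e^{2\eta t}\,\mathbb P_i(H_{S^c}>t)\quad(i\in S),\qquad y_{j,t}\le\frac1{\mathbb P_j(H_S>t)}\quad(j\notin S).\tag{3}$$

*Moreover, if $i\in S$ and $\mathcal N_i$ is partitioned into $\mathcal N'\neq\emptyset$ and $\mathcal N''$, then*

$$y_{i,t+1}\ge e^{\eta}\Big(\frac1{|\mathcal N'|}\sum_{j\in\mathcal N'}y_{j,t}-\frac{4d}{\eta^2}\sum_{j\in\mathcal N''}y_{j,t}\Big).\tag{4}$$

*Proof.* A device $i\in S$ uses weights $p_j\propto y_{j,t}$ and then moves up by at least $\eta$. With $\operatorname{Ent}(p)=-\sum_jp_j\log p_j$, this gives

$$\log y_{i,t+1}\ge2\eta+\sum_jp_j\log y_{j,t}=2\eta+\log\sum_{j\in\mathcal N_i}y_{j,t}-\operatorname{Ent}(p).\tag{5}$$

Since $\operatorname{Ent}(p)\le\log d_i$, we get $y_{i,t+1}\ge e^{2\eta}\sum_{j\in S}Q_{ij}y_{j,t}$. A device $i\notin S$ uses weights proportional to $1/y_{j,t}$ and moves down by at least $\eta$. The same calculation gives $1/y_{i,t+1}\ge\sum_{j\notin S}Q_{ij}/y_{j,t}$. Iterating these two inequalities yields (3).

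The right side of (4) is nonpositive unless $\sum_{j\in\mathcal N''}p_j\le\eta^2/(4d)$. In that case, the Jensen and Cauchy–Schwarz inequalities give

$$\operatorname{Ent}(p)\le2\log\sum_j\sqrt{p_j}\le2\log\big(\sqrt{|\mathcal N'|}+\eta/2\big)\le\log|\mathcal N'|+\eta.$$

Substituting this into (5) proves (4). ∎

## III. Theoretical Analysis

We first prove the consensus guarantee and then give two obstructions. Assumption 1 holds throughout.

### A. Consensus Below the Critical Load

**Theorem 1** (Bounded disagreement). *Let $\mathcal G$ be directed or undirected. Let $t_{\rm m}\ge1/\gamma$ be an integer such that $(Q^{t_{\rm m}})_{ij}\le2\pi_j$ for all $i,j$. If*

$$\kappa_+\le\frac{\log(4\gamma t_{\rm m})}{32000\,t_{\rm m}},$$

*then $D_t\le8000(\alpha\phi+\beta)t_{\rm m}$ for all $t$. On undirected networks one may take $t_{\rm m}=t_*$.*

*Proof.* Put $T=2000t_{\rm m}$, $D=4\kappa_+T$ and $b=\sqrt{\gamma t_{\rm m}}\ge1$. The hypothesis says that $e^{2D}\le2b$. Let $\mathbf u_{i,t}=\boldsymbol\xi_{i,t}-\alpha\nabla f_i(\mathbf w_{i,t})$, so that $\|\mathbf u_{i,t}\|\le\kappa_+$. We show $D_t\le D$ by induction. For $t\le T$ this follows from $D_t\le2\kappa_+t$. Fix $t>T$ and assume the bound at all earlier times.

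*Step 1: a martingale.* Given the trajectory of (1), define a Markov chain by $Y_0=i$ and $\mathbb P(Y_{s+1}=j\mid Y_s)=p^{t-s-1}_{j,Y_s}$ for $s<T$. By (1),

$$\mathbf M_s=\mathbf w_{Y_s,t-s}+\sum_{r<s}\mathbf u_{Y_r,t-r-1}$$

is a martingale with $\mathbf M_0=\mathbf w_{i,t}$. Its increments are orthogonal, and $\|\mathbf M_T-\mathbf w_{1,t-T}\|\le D+\kappa_+T=5D/4$. Hence

$$\sum_{s<T}\mathbb E\|\mathbf M_{s+1}-\mathbf M_s\|^2=\mathbb E\|\mathbf M_T-\mathbb E\mathbf M_T\|^2\le\tfrac{25}{16}D^2.\tag{6}$$

*Step 2: an entropy budget.* Consider one step of the chain from a device $k$, with weights $p_j\propto Q_{kj}e^{-f_k(\mathbf w_j)}$. Let $x_j$ be $f_k(\mathbf w_j)$ minus its mean under $p$, so that $x_j\le D$. We use $e^x\le1+x+e^Dx^2/2$ for $x\le D$ and the fact that $f_k$ is $1$-Lipschitz to obtain

$$\mathrm{KL}(p\,\|\,Q_{k\cdot})=\log\sum_jp_je^{x_j}\le\frac{e^D}2\sum_jp_jx_j^2\le\frac{e^D}2\sum_jp_j\Big\|\mathbf w_j-\sum_lp_l\mathbf w_l\Big\|^2.$$

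The last sum is the conditional second moment of the martingale increment. Call the expectation of the left side the *cost* of the step. By (6) and $D^2\le4e^{D-2}$, the total cost is at most $\frac{25}{32}D^2e^D\le\frac12e^{2D}\le b$. By the chain rule, the total cost is the relative entropy of the path $Y$ with respect to the walk $X$ started at $i$.

*Step 3: a window of small cost.* Fix two starting devices $i$ and $i'$. The interval $[t_{\rm m},T]$ contains $\lceil100b\rceil$ consecutive windows of length $m=\lceil18b/\gamma\rceil$, because their total length is at most $1919t_{\rm m}$. In one of these windows, both chains have cost at most $1/50$.

Let $\nu$ be the law of either chain at the start $s$ of this window. Since $Q^s\le2\,\mathbf 1\pi^\top$ entrywise, data processing gives $\mathrm{KL}(\nu\|\pi)\le b+\log2$. As $x\log x\ge-1/e$, the set $\{\nu/\pi>e^{30b}\}$ has $\nu$-mass at most $(b+\log2+1/e)/(30b)\le0.1$. The remaining part of $\nu$ has a density of $L^2(\pi)$-norm at most $e^{15b}$. Therefore

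$$\mathrm{TV}(\nu Q^m,\pi)\le0.1+\tfrac12e^{15b-\gamma m}\le0.125.$$

By Pinsker's inequality, the actual law at the end of the window is within $0.1$ of $\nu Q^m$. The laws of the two chains are thus within TV distance $1/2$ at that time. They use the same kernels afterwards, so this also holds at time $T$. Since $\mathbf w_{i,t}=\mathbb E\mathbf M_T$, we conclude that $\|\mathbf w_{i,t}-\mathbf w_{i',t}\|\le D/2+2\kappa_+T=D$. ∎

### B. Failure of Consensus Above the Critical Load

The first obstruction comes from a bottleneck that is already present in the network.

**Theorem 2** (Spectral obstruction). *Let $\mathcal G$ be undirected, and suppose that the second largest eigenvalue $\lambda_2$ of $Q$ is positive. If $\kappa_->\log(1/\lambda_2)$, then $D_t$ grows linearly for some two-group instance.*

*Proof.* Let $Q\psi=\lambda_2\psi$ with $\psi\ne0$, and set $S=\{\psi>0\}$. The positive and negative parts of $\psi$ are nonzero and satisfy $Q\psi_\pm\ge\lambda_2\psi_\pm$. Let $i$ maximize $\psi$ and let $j$ minimize it. Iterating these inequalities on $S$ and on $S^c$ gives $\mathbb P_i(H_{S^c}>t)\ge\lambda_2^t$ and $\mathbb P_j(H_S>t)\ge\lambda_2^t$. By (3), $w_{i,t}-w_{j,t}\ge2t(\kappa_-+\log\lambda_2)$. ∎

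Our main result shows that the learned weights can create a bottleneck when the network has none.

**Theorem 3** (Universal obstruction). *Let $\mathcal G$ be undirected, and put $n=\lceil d\log K/\gamma\rceil$. If*

$$\kappa_-\ge10^4\,\frac{\log d\,\log(d/\gamma)\,\log n}{\log K},\tag{7}$$

*then there is a set $S$ with $|S|\le K/\log K$ whose two-group instance satisfies*

$$D_t\ge\tfrac14(\alpha\phi-\beta)(t-n)\qquad\text{for all }t\ge n$$

*and for every choice of swarm terms bounded by $\beta$.*

The set $S$ will be the union of a *reservoir* $R$ and a *cluster* $A$. The reservoir holds the random walk for a long time, so some of its devices build up a lead. The cluster copies this lead through a narrow connection, while almost all of its outside neighbors stay behind. It then assigns these neighbors negligible weight and drifts away permanently.

**Setup.** Write $\eta=\kappa_-$. If $\eta\ge2\log d$, take $S$ to be a single device. The walk stays put with probability at least $1/d$ per step, so (3) gives $D_t\ge2t(\eta-\log d)\ge\eta t$. We may therefore assume $\varepsilon\triangleq\eta/(2\log d)<1$. Then (7) implies

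$$\varepsilon\log K\ge5000\log(d/\gamma)\log n,\qquad K\ge n^{5000},\qquad n\ge5000d,\qquad\eta\ge\frac{10^4\log n}{n}.\tag{8}$$

Set $\delta=n^{-31}$, $\rho=1-\delta$ and $G=\sum_{t\ge0}\rho^tQ^t$. The rows of $G$ sum to $1/\delta$, and $d_iG(i,j)=d_jG(j,i)$. A *potential* is a function $U=G\mu$ with $\mu\ge0$. For a set $C$, put $h_C(i)=\mathbb E_i\rho^{H_C}$. We use three facts.

**(G1)** A potential satisfies $U=\mu+\rho QU$. Hence $U(i)\ge U(j)/(2d)$ for neighbors $i,j$. Also, $\rho^tU(X_t)$ is a supermartingale, so $U(i)\ge h_C(i)\min_CU$.

**(G2)** The function $h_C$ is the potential of $q_C=(I-\rho Q)h_C$. Here $q_C$ takes values in $[0,1]$ and vanishes off $C$. It equals $\delta$ at every $i$ with $\mathcal N_i\subseteq C$.

**(G3)** For every $x$, we have $\|G(\cdot,x)\|\le n$. Indeed, $\pi_x\le d/K\le\delta^2$ gives $\|G\mathbf 1_{\{x\}}\|_\pi\le\pi_x/\delta+\sqrt{\pi_x}/\gamma\le2\sqrt{\pi_x}/\gamma$. Since $\pi_z\ge\pi_x/d$ for all $z$, the Euclidean norm is at most $2\sqrt d/\gamma\le n$.

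**Lemma 2** (Reservoir). *In this setup, there are devices $o,a$, a set $R$, and an integer $T$ with $\log K/(16\log d)\le T<n$, such that*

$$\operatorname{dist}(o,a)\le\varepsilon T,\qquad h_R(o)\le n^{-43},\qquad\mathbb P_a(H_{R^c}>T)\ge1/n.$$

*Proof.* Start the walk from $\pi$, and let $\ell(t)=-\mathbb E\log G(X_0,X_t)$. By (G1), $\ell(t)\le t\log(2d)\le2t\log d$. Thus $\ell(t_0)\le\frac14\log K$ for

$$t_0=\Big\lfloor\frac{\log K}{8\log d}\Big\rfloor\ge\frac{\log K}{16\log d}.$$

For $t\ge t_*$, (2) gives $\mathbb EG(X_0,X_t)\le2d/(K\delta)\le n^{32}/K$. Jensen's inequality then gives $\ell(t)\ge\frac34\log K$.

Define $t_{m+1}=t_m+\lfloor\varepsilon t_m\rfloor$. By (8), $\varepsilon t_0\ge2$, so $t_{m+1}\ge(1+\varepsilon/2)t_m\ge e^{\varepsilon/3}t_m$. Also, $t_*/t_0\le48\log d/\gamma\le(d/\gamma)^4$. The sequence therefore reaches or passes $t_*$ within

$$\frac{13\log(d/\gamma)}{\varepsilon}\le\frac{\log K}{200\log n}$$

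steps. One of these steps increases $\ell$ by at least $100\log n$. Let it go from $T$ to $T+k$, so that $t_0\le T<t_*\le n$ and $k\le\varepsilon T$. By stationarity,

$$\mathbb E\log\frac{G(X_k,X_{k+T})}{G(X_0,X_{k+T})}=\ell(T+k)-\ell(T)\ge100\log n.$$

Conditioning on $(X_0,X_k)$ yields devices $o,a$ at distance at most $k$ such that

$$\mathbb E_a\Lambda(X_T)\ge100\log n,\qquad\text{where }\Lambda(z)=\log\frac{G(a,z)}{G(o,z)}.$$

Set $R=\{\Lambda\ge43\log n\}$ and $R'=\{\Lambda\ge80\log n\}$. By (G2),

$$h_R(o)=\sum_{z\in R}G(o,z)q_R(z)\le n^{-43}h_R(a)\le n^{-43}.$$

By (G1), $\Lambda\le k\log(2d)\le n\log n$, and hence $\mathbb P_a(X_T\in R')\ge20/n$.

It remains to exclude walks that visit $R^c$ before they end in $R'$. Let $J(x,z)=\sum_{s\ge1}\rho^s\,\mathbb P_x(X_1,\dots,X_s\in R,\ X_s=z)$. For $z\in R'$, decomposing at the last visit to $R^c$ gives

$$\begin{aligned}\sum_t\rho^t\,\mathbb P_a(X_t=z,\ H_{R^c}\le t)&=\sum_{x\notin R}G(a,x)J(x,z)\le n^{43}\sum_{x\notin R}G(o,x)J(x,z)\\&\le n^{43}G(o,z)\le n^{-37}G(a,z).\end{aligned}$$

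Sum over $z\in R'$, keep only the term $t=T$, and use $\rho^T\ge1/2$. This gives $\mathbb P_a(X_T\in R',\ H_{R^c}\le T)\le2n^{-6}$. Therefore $\mathbb P_a(H_{R^c}>T)\ge20/n-2n^{-6}\ge1/n$. ∎

Let $\Gamma$ be the vertex set of a shortest path from $o$ to $a$. Note that $|\Gamma|\le n$.

**Lemma 3** (Cluster). *There is a set $A\supseteq\Gamma$ with $|A|\le16n^{26}$, and a nonempty set $B$ disjoint from $S\triangleq A\cup R$, with the following properties.*

*(i) At most $|A|/n^2$ edges join $A$ to $(A\cup B)^c$.*

*(ii) $\mathbb P_z(H_\Gamma<H_{A^c})\ge n^{-41}$ for all $z\in A$.*

*(iii) $\mathbb P_j(H_S>t)\ge n^{-55}e^{-\eta t/4}$ for all $j\in B$ and $t\ge0$.*

*Proof.* Let $U=G(n^{12}\mathbf 1_{\{o\}}+\mathbf 1_\Gamma)$. By (G3), $\|U\|\le2n^{13}$, so at most $16n^{26}$ devices have $U>1/2$. Put $g=n^{-27}$. By the pigeonhole principle, there is $\theta\in[\frac12+g,1]$ such that $U$ takes no value in $(\theta-g,\theta)$. Define

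$$A=\{U\ge\theta\},\qquad B=\{j\notin A:G(j,o)\ge n^{-13}\}.$$

Then $|A|\le16n^{26}$, and $\Gamma\subseteq A$ because $U\ge1$ on $\Gamma$.

(i) Suppose that $j\notin A\cup B$ has a neighbor in $A$. By (G1), $U(j)\ge1/(4d)$, so $(G\mathbf 1_\Gamma)(j)\ge1/(4d)-1/n\ge1/n$. Since $\|G\mathbf 1_\Gamma\|\le n^2$, there are at most $n^6$ such devices. They meet at most $n^7$ edges.

Let $\partial A$ be the set of devices in $A$ that have a neighbor outside $A$. For $z\in\partial A$, (G1) gives $U(z)\le2d$. Hence $G(o,z)\le dG(z,o)\le2d^2n^{-12}\le n^{-10}$. By (G2) and (G3),

$$1=h_A(o)=\sum_{z\in A}G(o,z)q_A(z)\le n\delta|A|+n^{-10}|\partial A|\le16n^{-4}+n^{-10}|\partial A|.$$

Thus $|A|\ge|\partial A|\ge n^9$, which proves (i). More than $n^7$ edges leave $A$, so $B\neq\emptyset$.

(ii) Off $\Gamma$ we have $U=\rho QU$. Optional stopping at $\min(H_\Gamma,H_{A^c})$ gives

$$\theta\le U(z)\le2n^{13}\,\mathbb P_z(H_\Gamma<H_{A^c})+\theta-g,$$

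which proves (ii).

(iii) Fix $j\in B$. By (G1), $h_A(j)\le U(j)/\theta\le1-g$. Also, $h_{\{j\}}(o)=G(o,j)/G(j,j)\ge n^{-15}$. Applying (G1) to the potential $h_R$ gives $h_R(j)\le n^{15}h_R(o)\le n^{-28}$. Hence $h_S(j)\le h_A(j)+h_R(j)\le1-g/2$, and in particular $j\notin S$. It follows that

$$g/2\le\mathbb E_j(1-\rho^{H_S})\le2n\delta+\mathbb P_j(H_S>2n),$$

so $\mathbb P_j(H_S>2n)\ge g/4$.

We now extend this estimate to all times. Let $Q_0$ be the restriction of $Q$ to $S^c$, which is self-adjoint for $\langle\cdot,\cdot\rangle_\pi$. Let $v(x)=\mathbb P_j(X_n=x,\ H_S>n)/\pi_x$. By (2), $0\le v\le2$, and so $\|v\|_\pi^2\le2$. Since $\mathbb P_j(H_S>n+s)=\langle v,Q_0^s\mathbf 1\rangle_\pi$, we have

$$\langle v,Q_0^{2n}v\rangle_\pi=\|Q_0^nv\|_\pi^2\ge\langle Q_0^nv,\mathbf 1\rangle_\pi^2\ge g^2/16.$$

For an integer $m\ge1$, Jensen's inequality for the spectral measure of $Q_0^{2n}$ now gives

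$$\mathbb P_j(H_S>n+2nm)\ge\tfrac12\langle v,Q_0^{2nm}v\rangle_\pi\ge\frac{(g^2/16)^m}{2\|v\|_\pi^{2(m-1)}}\ge\Big(\frac{g^2}{32}\Big)^m\ge n^{-55m}.$$

Taking $m=\lfloor t/(2n)\rfloor+1$ and using the last inequality in (8) proves (iii). ∎

*Proof of Theorem 3.* Take $S=A\cup R$. By (2), $h_R(o)\ge\rho^n\,\mathbb P_o(X_n\in R)\ge|R|/(4dK)$. Hence

$$|S|\le16n^{26}+4dKn^{-43}\le K/n\le K/\log K.$$

*Step 1: the cluster gains a lead.* A walk from $z\in A$ can reach $\Gamma$ inside $A$, follow $\Gamma$ to $a$, and then stay in $R$ for $T$ steps. By Lemmas 2 and 3(ii), this has probability at least $n^{-41}d^{-\varepsilon T}n^{-1}=n^{-42}e^{-\eta T/2}$. On this event $H_{S^c}>T$. By (7) and the lower bound on $T$, we have $\eta T\ge625\log n$. Thus (3) gives

$$y_{z,T}\ge n^{-42}e^{3\eta T/2}\ge n^{61}e^{\eta T/4}\qquad(z\in A).\tag{9}$$

In contrast, (3) and Lemma 3(iii) give

$$y_{j,t}\le n^{55}e^{\eta t/4}\qquad(j\in B,\ t\ge0).\tag{10}$$

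*Step 2: the lead grows forever.* For $i\in A$, let $\tilde d_i=|\mathcal N_i\setminus B|\ge1$. Define a matrix on $A$ by $\tilde Q_{ij}=1/\tilde d_i$ for $j\in\mathcal N_i\cap A$, and zero otherwise. It is self-adjoint for the weights $\tilde d_i$. By Lemma 3(i), the Rayleigh quotient of $\mathbf 1$ is at least $1-n^{-2}$. By the Perron–Frobenius theorem, there is a probability vector $\psi$ on $A$ with $\psi^\top\tilde Q\ge(1-n^{-2})\psi^\top$.

Let $Z_t=\sum_{i\in A}\psi_iy_{i,t}$. Apply (4) with $\mathcal N''=\mathcal N_i\cap B$. Using (10) and $4d^2/\eta^2\le n^4$, we obtain

$$Z_{t+1}\ge e^\eta\big((1-n^{-2})Z_t-n^{59}e^{\eta t/4}\big).$$

Whenever $Z_t\ge n^{61}e^{\eta t/4}$, this gives $Z_{t+1}\ge e^\eta(1-2n^{-2})Z_t\ge e^{\eta/2}Z_t$. By (9) and induction,

$$Z_t\ge n^{61}e^{\eta T/4+\eta(t-T)/2}\qquad(t\ge T).$$

For any $j\in B$, it follows from (10) that $D_t\ge\log(Z_t/y_{j,t})\ge\eta(t-T)/4\ge\eta(t-n)/4$. Undoing the rescaling completes the proof. ∎

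Theorems 1–3 together locate the critical load.

**Corollary 1** (Critical load). *There are absolute constants $c,C>0$ such that every connected undirected network satisfies*

$$c\,\gamma\,\frac{\log\log K}{\log K}\le\kappa_c(\mathcal G)\le C\,\frac{\log d\,\log^2(d\log K)}{\log K}.\tag{11}$$

*For any family of such networks with $d$ bounded and $\gamma$ bounded away from zero,*

$$\kappa_c(\mathcal G)=\Theta\Big(\frac{\log\log K}{\log K}\Big).\tag{12}$$

*Proof.* The lower bounds follow from Theorem 1 with $t_{\rm m}=t_*$. Theorem 3 gives the upper bound in (12). It also gives the upper bound in (11) when $\gamma\ge1/(d\log K)$.

Otherwise $\gamma<1/(d\log K)<2/d$. All eigenvalues of $Q$ are at least $2/d-1$, because $Q_{ii}\ge1/d$. Hence $\lambda_2=1-\gamma$, and Theorem 2 gives $\kappa_c\le-\log(1-\gamma)\le2\gamma\le1/\log K$. ∎

**Remark.** On bounded-degree expanders, a temperature of order $\alpha\phi^2\log K/\log\log K$ is thus necessary and sufficient for bounded disagreement in the worst case. The same order holds with swarm terms as long as $\beta\le\alpha\phi/2$, since $\kappa_\pm$ are then within a factor of two of $\kappa$. No other undirected bounded-degree topology can lower this temperature by more than a factor $\mathcal O(\log\log K)$.

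## IV. Analytical Examples

We now apply the theorems to standard topologies and to losses that are bounded below.

### A. Network Topologies

| Network | Gap $\gamma$ | Critical load $\kappa_c$ |
|---|---|---|
| Ring | $\Theta(K^{-2})$ | $\Theta(K^{-2})$ |
| Square torus | $\Theta(K^{-1})$ | $\Theta(K^{-1})$ |
| Bounded-degree expander | $\Theta(1)$ | $\Theta(\log\log K/\log K)$ |
| Complete graph | $1$ | $\Theta(1)$ |

For the ring and the square torus of side $m$, Fourier expansion gives $\gamma=\Theta(m^{-2})$ and $1-\lambda_2=\Theta(m^{-2})$. It also gives $K(Q^t)_{ij}\le\sum_k|\lambda_k|^t\le2$ once $t$ exceeds a constant multiple of $m^2$. Theorems 1 and 2 then match.

On the complete graph, Theorem 1 applies with $t_{\rm m}=1$. Taking $|S|=\lfloor K/2\rfloor$ in (3) gives $D_t\ge t(2\kappa_--\log\frac92)$ in rescaled units, so $\kappa_c<1$. The last two rows show that the spectral gap does not determine the order of the critical load.

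### B. Losses with Minimizers and Comparison

Linear losses are unbounded below, but large disagreement does not depend on this feature. Assume (7) and $\beta\le\alpha\phi/2$, and fix any $L>0$ and $r\ge2\phi/L$. Give each device the Huber loss with slope $\phi$ and curvature $L$, centered at $r$ on $S$ and at $-r$ off $S$. These losses are nonnegative, convex and $L$-smooth, and their gradient dissimilarity satisfies $\sigma\le2\phi$.

On $[-r/2,r/2]$ they agree with the two-group losses up to additive constants. Since $|w_{i,t}|\le\frac32\alpha\phi t$, the two trajectories coincide up to time $t=\lfloor r/(3\alpha\phi)\rfloor$. At that time, Theorem 3 gives

$$D_t\ge\frac r{24}-\frac{\alpha\phi(n+1)}8.$$

For large $r$, the disagreement therefore reaches a constant fraction of the distance between the local minimizers. In particular, no bound on $\sup_te_t$ in terms of $\mathcal G,\alpha,\beta,\phi,\tau,L$ and $\sigma$ is possible in this regime.

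This does not contradict Theorem 2 of [1], which is conditional on the learned matrices. It shows that, under (7), the parameter $\lambda$ of that theorem cannot be replaced by any constant below one that depends only on $\mathcal G,\alpha,\beta,\phi$ and $\tau$. To see this, choose $L$ small enough to meet the learning rate condition of that theorem, and then let $r$ grow.

Our constants are not optimized. The results describe worst-case scaling with $K$ and make no prediction about the 50-device experiments of [1].

## V. Conclusion

This paper bounds the load at which loss-based Gibbs mixing loses consensus, for bounded gradients, a common initialization and a constant learning rate. The critical load is $\Theta(\log\log K/\log K)$ on every undirected bounded-degree expander. It tends to zero on every growing family of undirected bounded-degree networks. Two questions remain open: whether the extra factor $\log\log K$ in the universal upper bound can be removed, and whether random placements of the data have a larger critical load.
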